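\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\let\hat\widehat
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\C}{{\cal C}}
\newcommand{\core}{{\cal C}^\dagger}
\newcommand{\dest}{\widehat{\rm dest}}
\newcommand{\Rs}{R_{\rm split}}
\newcommand{\Rm}{R_{\rm merge}}
\newcommand{\bs}{b_{\rm split}}
\newcommand{\bmg}{b_{\rm merge}}

\title{Exact Error Exponents For Mode Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mode clustering rarely errs on the cluster cores, the highest parts of the
basins of attraction. We find out exactly how rarely, for a Gaussian kernel
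estimator with bandwidth $h\to0$ in dimension $d\geq2$.
Two points of one core are separated with probability
$\exp\{-(\bs+o(1))nh^{d+4}\}$.
Two points of different cores are joined with the far smaller probability
$\exp\{-(\bmg+o(1))nh^{d-1}\}$.
The first constant is set by the curvature at the modes.
The second is the value of an explicit shortest path problem.
Outside the cores a third speed, $nh^{d+1}$, appears.
\end{abstract}

\section{Introduction}

Mode clustering moves each point uphill along the gradient of a density
estimate and groups the points that arrive at the same place
\citep{FH,Chacon}.
\citet{ACSW} introduced the {\em cluster cores}. The core of a cluster is the
part where the density exceeds, by a margin $a$, its largest value on the
boundary of the cluster. They showed that mistakes on the cores are
exponentially unlikely.

Their loss counts pairs, and a pair can be wrong in two ways. Two points of
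the same core can be {\em split}, or two points of different cores can be
{\em merged}. A split can be repaired afterwards by joining clusters, and a
merge cannot. How likely is each kind of mistake?

We show that, for a fixed margin, the two parts of the risk are
$$
\Rs=\exp\bigl\{-(\bs+o(1))\,nh^{d+4}\bigr\},\qquad
\Rm=\exp\bigl\{-(\bmg+o(1))\,nh^{d-1}\bigr\},
$$
and we identify both constants. The second formula is the main result.
Its speed is out of reach of arguments based on the uniform error of the
density estimate, because an error of fixed size at one point already has
probability $e^{-O(nh^d)}$.

A merge needs the estimate to be wrong along a whole curve. The cheapest such
error looks like a nearly level road. It leaves one core through a cutting,
follows a contour of the density for free, and crosses to another hill on an
embankment. The constant $\bmg$ is the cost of the cheapest road. One might
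expect this cost to be governed by the saddle between the clusters. For small
margins it is governed instead by the {\em steepest} point on the rim of a core.

The result also shows that the cores are more than a device for proofs. The
probability that a fixed point is sent to a wrong core decays at speed at least
$nh^{d-1}$ if the point is higher than the boundary of its cluster. If some
ascending curve leads from the point to another core, the speed is exactly
$nh^{d+1}$, however far the point is from the boundary.

{\em Outline.}
Section 2 describes the clusters and Section 3 their estimates.
Section 4 contains the results. We treat splits in Section 4.1 and merges in
Sections 4.2 to 4.4. Section 4.5 is about points outside the cores and
Section 4.6 is about other clustering methods. Section 5 lists open questions.

{\em Related Work.}
The closest result is Theorem 4 of \citet{ACSW}; see also \citet{WAS}.
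It is stated in the form $e^{-nb}$, with a margin tied to the estimation error.
For a fixed margin its proof gives $\exp(-cnh^{d+4})$ for the two kinds of
mistake together. We show that this order is exact for splits, so that the
form $e^{-nb}$ cannot hold for a fixed margin when $h\to0$. For merges the
exponent is too small by a factor of order $h^{-5}$.

Other work describes typical errors rather than rare ones.
\citet{CGW} and \citet{ZC} give rates for the Rand index and its adjusted form,
and \citet{CCM} find the asymptotic error when $d=1$.
\citet{AMP} and \citet{AQ} study estimated gradient lines.
That errors average out along an integral curve, which gains a factor $h$ in the
variance, goes back to \citet{KSC}.
Guarantees against false merges in cluster trees, as in \citet{CDKL}, rest on
uniform deviation bounds.

Large deviations of kernel estimators, pointwise and in the supremum norm, are
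due to \citet{Louani} and \citet{Gao}. Our treatment of splits is a moderate
deviation calculation of that type. For Gaussian fields, \citet{AMS} and
\citet{GRS} find the exponential cost of a path in an excursion set. We borrow
their general plan of testing the field against a measure on the path and
shifting the field along a curve. Here the deviations are Poissonian, the level
is not given in advance, and the path must be an actual flow line that starts
at a data point.

{\em Notation:}
We write $K$, $K_\perp$ and $\phi$ for the standard Normal densities on $\R^d$,
$\R^{d-1}$ and $\R$, and $K_h=h^{-d}K(\cdot/h)$.
The closure and boundary of a set $S$ are $\overline S$ and $\partial S$.
Positive constants $c$ and $C$ may change from line to line and never depend on $n$.

\section{Clusters, Cores and Hills}

Throughout, $d\geq2$ is fixed and $p$ is a positive, infinitely differentiable
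Morse density on $\R^d$. We assume that its derivatives up to order three are
bounded, that it has finitely many critical points, and that it has $k\geq 2$
modes $m_1,\ldots,m_k$. Then $p$ vanishes at infinity and every solution of
$x'=\nabla p(x)$ converges. The {\em cluster} $\C_j$ is the set of points that
flow to $m_j$. The clusters are open and their union is dense.

Let $\xi_j=\max_{\partial\C_j}p$. Fix a margin
$0<a<\min_j\{p(m_j)-\xi_j\}$ and put $\lambda_j=\xi_j+a$. The {\em core} of
$\C_j$ is the compact set
$$
\core_j=\{x\in\C_j:\ p(x)\geq\lambda_j\}.
$$
For $0<\ell<p(m_j)$, the {\em hill} $H_j(\ell)$ is the connected component of
$\{p>\ell\}$ that contains $m_j$. The union of the other hills is
$$
T_j(\ell)=\{p>\ell\}\setminus H_j(\ell).
$$
Since $p$ increases along the flow, $T_j(\ell)$ does not meet $\C_j$.
If $\ell\geq\xi_j$ then $H_j(\ell)$ does not meet $\partial\C_j$, so it lies in
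$\C_j$ and its only critical point is $m_j$.

We will often replace a piece of a path by a walk along a contour.

\begin{lemma}\label{lem:contour}
Let $\ell>0$ be a regular value of $p$ and let $H$ be a component of $\{p>\ell\}$.
If a path $\gamma$ has both ends in $\overline H$, then its ends are joined by a
path in $\overline H$ that consists of finitely many non-overlapping pieces of
$\gamma$ and smooth paths in $\partial H$.
\end{lemma}

\begin{proof}
The boundary $\partial H$ is a finite union of disjoint compact connected
hypersurfaces. By the Jordan--Brouwer theorem each has two sides, and $H$ lies
on one of them. Follow $\gamma$ until it meets one of these hypersurfaces,
$\Sigma$, and walk in $\Sigma$ to the last point of $\gamma$ in $\Sigma$.
If $\gamma$ does not end there, it stays from then on on the side of $\Sigma$
that contains its endpoint. This is the side of $H$, so $\gamma$ re-enters $H$.
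Now repeat. Each hypersurface is used at most once.
\end{proof}

\section{Estimated Clusters}

Let $X_1,\ldots,X_n$ be a sample from $p$ and let
$\hat p(x)=n^{-1}\sum_l K_h(x-X_l)$. We assume that
\begin{equation}\label{eq:h}
h\to0,\qquad nh^{d+4}/\log n\to\infty .
\end{equation}
Let $\dest(x)$ be the limit of the gradient flow of $\hat p$ started at $x$.
It exists by {\L}ojasiewicz's theorem, since $\hat p$ is analytic and the flow
line is bounded. The pairwise risk over the cores is $\Rs+\Rm$, where
\begin{align*}
\Rs&=\PP\bigl(X_1,X_2\text{ lie in the same core and }\dest(X_1)\neq\dest(X_2)\bigr),\\
\Rm&=\PP\bigl(X_1,X_2\text{ lie in different cores and }\dest(X_1)=\dest(X_2)\bigr).
\end{align*}
Let ${\cal S}$ be the event that some two points of one core, data points or
not, have different destinations. Let ${\cal M}$ be the event that some two
points of different cores have the same destination.
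Then $\Rs\leq\PP({\cal S})$ and $\Rm\leq\PP({\cal M})$. We prove upper bounds
for these events and lower bounds for the risks. The results therefore also
cover the probability of at least one mistake in the sample.

The next lemma is standard. For a positive function $q$, write
$I(q)=\int\{q\log(q/p)-q+p\}$.

\begin{lemma}\label{lem:kde}
Let $\Omega$ be compact and let $r\in\{0,1,2\}$.
\begin{enumerate}
\item For $0<t\leq1/2$ and large $n$,
$$
\PP\Bigl(\sup_\Omega\|\nabla^r(\hat p-K_h*p)\|>t\Bigr)\leq(th)^{-C}\exp(-cnh^{d+2r}t^2).
$$
\item Let $q=q_n$ be positive, uniformly bounded functions with $Z=\int q\to1$,
and let $f=Z\hat p$. There are events $G_n$, depending only on $X_3,\ldots,X_n$,
such that
$$
\log\PP(G_n)\geq-(1+o(1))\{nI(q)+1\}
$$
and such that, uniformly on $G_n$ and over all values of $X_1$ and $X_2$,
$$
\sup_\Omega\|\nabla^r(f-K_h*q)\|=o(h^{2-r}),\qquad r=0,1,2.
$$
\end{enumerate}
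\end{lemma}

\begin{proof}
1. The summands have size $O(h^{-d-r})$, variance $O(h^{-d-2r})$ and Lipschitz
constant $O(h^{-d-r-1})$. Apply Bernstein's inequality on a net of mesh
$cth^{d+r+1}$. The constants depend on $p$ only through $\sup p$.

2. Two observations contribute $O(1/(nh^{d+r}))=o(h^{2-r})$. For the others,
apply part 1 to a sample from $q/Z$, with
$t=h^{2-r}\{\log n/(nh^{d+4})\}^{1/4}$. This gives events $G_n$ whose
probability $\pi_n$ under $q/Z$ tends to one.
The Kullback--Leibler divergence of $q/Z$ from $p$ is
$I(q)/Z+1-1/Z-\log Z\leq I(q)/Z$. By the data processing inequality,
$\pi_n\log\{1/\PP(G_n)\}\leq nI(q)/Z+\log2$.
\end{proof}

Note that $f$ and $\hat p$ have the same flow lines. When we use part 2,
$\Omega$ is a large fixed ball.

\section{The Error Exponents}

\subsection{Splitting a Core}

Let $\nu_j$ be the smallest eigenvalue of $-\nabla^2p(m_j)$ and let
$\sigma^2=\int(\partial_1^2K)^2=\frac34(4\pi)^{-d/2}$.

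\begin{theorem}\label{thm:split}
Under (\ref{eq:h}),
$$
\lim_{n\to\infty}\frac{-\log\Rs}{nh^{d+4}}
=\lim_{n\to\infty}\frac{-\log\PP({\cal S})}{nh^{d+4}}
=\bs\equiv\min_j\frac{\nu_j^2}{2\sigma^2p(m_j)} .
$$
\end{theorem}

\begin{proof}
{\em Upper bound.} Fix $j$. Let $\Omega=\overline{H_j(\xi_j+a/2)}$ and let $B$ be
an open ball of small radius $\delta$ around $m_j$. By Lemma \ref{lem:kde},
except on an event of probability $\exp(-cnh^{d+2})$, we have $|\hat p-p|<a/4$
on $\Omega$ and $\nabla\hat p\neq0$ on $\Omega\setminus B$. Then flow lines
from $\core_j$ cannot reach $\partial\Omega$, so they end in $B$.
If two of them end at different points, then $e^T\nabla^2\hat p(x)e\geq0$ for
some $x\in B$ and some unit vector $e$.

For fixed $x$ and $e$, this quantity is an average of $n$ terms of size
$O(h^{-d-2})$. Their mean is at most $-\nu_j+C\delta$ and their variance is at
most $\sigma^2\{p(m_j)+C\delta\}h^{-d-4}$. Bernstein's inequality, on a net of
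pairs $(x,e)$ of size $h^{-C}$, bounds the probability by
$$
\exp\left\{-nh^{d+4}\left(\frac{(\nu_j-C\delta)^2}{2\sigma^2\{p(m_j)+C\delta\}}-o(1)\right)\right\}.
$$
Sum over $j$ and let $\delta\to0$.

{\em Lower bound.} Put the origin at $m_j$ and the first axis along an
eigenvector for $\nu=\nu_j$. Fix $1<\tau<3$ and a smooth cutoff $\chi$ equal to
one near the origin. Let
$$
q(x)=p(x)+\frac{\tau\nu h^2}{\sigma^2}\,\chi(x)\,(\partial_1^2K)(x/h),
\qquad\text{so that}\qquad
I(q)\sim\frac{\tau^2\nu^2h^{d+4}}{2\sigma^2p(m_j)}.
$$
On $G_n$, up to an additive constant, $h^{-2}f(hv)$ converges locally uniformly to
$$
V(v)=\frac12v^T\nabla^2p(m_j)v+\frac{\tau\nu}{3}(v_1^2-2)e^{-\|v\|^2/4}.
$$
If $v_1=0$ then $V(v)-V(0)\leq(\tau/6-1/2)\nu\|v\|^2\leq0$. Also $V\leq V(0)$ on a
large sphere. On the other hand $V$ is even and $\partial_1^2V(0)=(\tau-1)\nu>0$.
So each of the two open half-balls contains a small ball on which $V\geq V(0)+c$.
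Flow lines that start in these small balls end inside their own half-balls.
The points $X_1/h$ and $X_2/h$ fall in the two small balls with probability at
least $ch^{2d}$, independently of $G_n$. Hence $\Rs\geq ch^{2d}\,\PP(G_n)$.
Let $\tau\to1$.
\end{proof}

\subsection{The Cost of a Path}

For $\theta\in\R$ and $\ell>0$, define
\begin{equation}\label{eq:J}
\Lambda(\theta)=\int_{\R^{d-1}}\bigl(e^{\theta K_\perp(w)}-1\bigr)\,dw,
\qquad
J_\ell(x)=\sup_\theta\bigl\{\theta\ell-p(x)\Lambda(\theta)\bigr\}.
\end{equation}
The derivative $\Lambda'$ increases from $0$ to $\infty$ and $\Lambda'(0)=1$.
The supremum is attained where $p(x)\Lambda'(\theta)=\ell$, so the maximizer has
the sign of $\ell-p(x)$. The function $J_\ell(x)$ is continuous and vanishes only
where $p(x)=\ell$. It grows when either of $\ell$ and $p(x)$ moves away from
the other.

We will see that $nh^{d-1}J_\ell$ is the cost, per unit length, of holding
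$\hat p$ at the level $\ell$ along a curve. Let
$$
D_\ell(S,T)=\inf_\gamma\int_\gamma J_\ell\,ds,
$$
where $\gamma$ ranges over piecewise smooth paths from $S$ to $T$ and
$D_\ell(S,\emptyset)=\infty$. Define
\begin{equation}\label{eq:b}
\bmg=\min_i\ \inf_{0<\ell<\lambda_i}D_\ell\bigl(\core_i,\,T_i(\ell)\bigr).
\end{equation}
This is finite, because $T_i(\xi_i)$ is not empty when $\xi_i$ is the smallest of
the $\xi_j$. It is positive, because a path from $\core_i$ to $T_i(\ell)$ leaves
$\C_i$, so it crosses all levels between $\xi_i$ and $\xi_i+a$, and $\nabla p$ is
bounded.

Let
$$
\Delta(\ell,\eta)=\bigl\{x:\ \min\{p(x),\hat p(x)\}\leq\ell+\eta,\ \
\max\{p(x),\hat p(x)\}\geq\ell-\eta\bigr\}.
$$
Up to the tolerance $\eta$, this is the set where the true and estimated level
sets disagree. Our first lemma says that a merge forces this set to contain a
long path, for a single level $\ell$. Fix $\ell_*>0$ so small that all the modes
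lie in one hill at level $\ell_*$.

\begin{lemma}\label{lem:level}
Let $0<\eta<a$. On the event ${\cal M}$ there are an index $i$ and a level
$\ell\in[\ell_*,\lambda_i)$ such that $\Delta(\ell,\eta)$ contains a path from
$\core_i$ to $\overline{T_i(\ell)}$.
\end{lemma}

\begin{proof}
Let $x\in\core_i$ and $y\in\core_j$, $i\neq j$, have the same destination. Going
up one flow line and down the other gives a path $\gamma$ from $x$ to $y$. For
each $\ell$, the times at which $\hat p\circ\gamma\geq\ell$ form an interval.

Let $\zeta=\sup\{\ell:H_i(\ell)=H_j(\ell)\}$ and $\lambda=\min\{\lambda_i,\lambda_j\}$.
Then $\ell_*\leq\zeta\leq\lambda-a$. Choose regular values
$0<\ell_0<\zeta<\ell_1<\cdots<\ell_N<\lambda$ such that all the gaps
$\ell_r-\ell_{r-1}$ and $\lambda-\ell_N$ are less than $\eta$.
Call $\ell_r$ {\em passable} if $x$ and $y$ are joined by a path in
$$
\{p=\ell_r\}\ \cup\ \bigl\{z\in\gamma:\ \max\{p(z),\hat p(z)\}\geq\ell_r\bigr\}.
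$$
By Lemma \ref{lem:contour}, $\ell_0$ is passable. Also, $\ell_r$ is passable if
$\gamma\cap\{\hat p\geq\ell_r\}$ contains points $x'\in H_i(\ell_r)$ and
$y'\in H_j(\ell_r)$. Indeed, join $x$ to $x'$ and $y'$ to $y$ by Lemma
\ref{lem:contour}, and join $x'$ to $y'$ along $\gamma$.

Suppose that some level is not passable, and let $\ell=\ell_r$ be the first.
After exchanging $i$ and $j$ if necessary, $\hat p<\ell$ on $\gamma\cap H_i(\ell)$.
Follow the path for $\ell_{r-1}$ from $x$ until it meets $\overline{T_i(\ell)}$,
a set that contains $y$. Along the way $\max\{p,\hat p\}\geq\ell-\eta$.
Any point on the way with $p>\ell$ lies in $\gamma\cap H_i(\ell)$, so it has
$\hat p<\ell$. Hence this path lies in $\Delta(\ell,\eta)$.

Suppose instead that all levels are passable. Take $\ell=\ell_N$ and label the
cores so that $\lambda=\lambda_i$. Follow the path for $\ell$ from its last visit
to $\core_i$ until it meets $\overline{T_i(\ell)}$. Any point on the way with
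$p>\ell$ lies in $H_i(\ell)$, which is inside $\C_i$ because $\ell>\xi_i$. Since
the path has left the core, $p\leq\lambda_i<\ell+\eta$ there.
Again the path lies in $\Delta(\ell,\eta)$.
\end{proof}

Now we bound the probability of such a path. The difficulty is that the path
may wiggle at the scale $h$, or return close to itself, and so use the same
observations many times. We deal with this by keeping only one of its points on
each level set of a distance function.

\begin{lemma}\label{lem:cross}
Let $\ell>0$, let $S$ be compact and let $0<\beta<\beta'$. There is $\eta>0$ such
that, for all large $n$,
$$
\PP\Bigl(\Delta(\ell,\eta)\text{ contains a path from }S\text{ to }
\{y:D_\ell(S,y)\geq\beta'\}\Bigr)\leq\exp(-\beta nh^{d-1}).
$$
\end{lemma}

\begin{proof}
Write $J=J_\ell$ and let $\theta(x)$ be the maximizer in (\ref{eq:J}). Let
$\psi(t)=e^t-1-t$ and $\Psi(\theta)=\int\psi(\theta K_\perp)=\Lambda(\theta)-\theta$.
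Then
\begin{equation}\label{eq:dual}
J=\theta(\ell-p)-p\,\Psi(\theta).
\end{equation}

1. {\em Slices.} The function $u_0=D_\ell(S,\cdot)$ is locally Lipschitz, with
$\|\nabla u_0\|\leq J$ almost everywhere. It tends to infinity at infinity, since
$J$ is bounded below outside a compact set. By the implicit function theorem and
the Morse lemma, the compact set $\{p=\ell\}$ is locally connected by piecewise
smooth paths. So $u_0$ takes finitely many values on it. Choose a finite union
$U\subset(0,\beta')$ of closed intervals that avoids these values and has length
$|U|>\beta$.

Let $u$ be a fine mollification of $u_0$, multiplied by a constant slightly less
than one. Then $\Omega=u^{-1}(U)$ is compact, and on $\Omega$ we have $J>0$ and
$\|\nabla u\|\leq J$. Every path as in the statement meets $\{u=t\}$ for every
$t\in U$. Take $\eta<\min_\Omega|p-\ell|$. Then
$\theta(\hat p-\ell)\geq-C\eta$ on $\Omega\cap\Delta(\ell,\eta)$, where here and
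below $C$ does not depend on $\eta$.

2. {\em Discretization.} Let $t_1,\ldots,t_N$ be the multiples of $h^2$ in $U$,
so $Nh^2\to|U|$. Choose an $h^{d+2}$-net of size at most $h^{-C}$ in each set
$\{u=t_r\}$. We always have $\|\nabla\hat p\|\leq Ch^{-d-1}$. So if the path
exists, there are net points $x_r$ with $u(x_r)=t_r$ and
\begin{equation}\label{eq:net}
\theta_r\{\hat p(x_r)-\ell\}\geq-C(\eta+h),\qquad r=1,\ldots,N.
\end{equation}
Here $\theta_r$, $p_r$ and $J_r$ denote values at $x_r$. The number of possible
sequences $(x_r)$ is $\exp\{O(h^{-2}\log(1/h))\}=\exp\{o(nh^{d-1})\}$.
Fix one of them. All the estimates below are uniform in this choice. Put
$$
g(y)=h\sum_r\frac{\theta_r}{J_r}K(v_r),\qquad v_r=\frac{y-x_r}{h}.
$$
Since $K_h*p\to p$ uniformly, (\ref{eq:net}) implies
\begin{equation}\label{eq:sum}
\sum_{l=1}^n\{g(X_l)-\EE g(X_l)\}\geq
nh^{d+1}\sum_r\frac{\theta_r(\ell-p_r)}{J_r}-nh^{d-1}(C\eta+o(1)).
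\end{equation}

3. {\em The moment generating function.} We claim that
\begin{equation}\label{eq:mgf}
\int p\,\psi(g)\leq h^{d+1}\sum_r\frac{p_r\Psi(\theta_r)}{J_r}+o(h^{d-1}).
\end{equation}
Since $\|x_r-x_{r'}\|\geq c|t_r-t_{r'}|$, a ball of radius $Mh$ with $M\geq1$
contains at most $CM/h$ of the points. Hence $h\sum_rK(v_r)\leq C$.
Let $g_M$ be $g$ with each term multiplied by $1\{\|v_r\|\leq M\}$. Then $g$ and
$g_M$ are bounded by $C$, and
$$
\int|\psi(g)-\psi(g_M)|\leq C\int|g-g_M|\leq Ch^{d-1}\int_{\|v\|>M}K .
$$
So it is enough to prove (\ref{eq:mgf}) for $g_M$, with $M$ fixed.

Let $\alpha_r=\nabla u(x_r)/J_r$, so $\|\alpha_r\|\leq1$, and define weights
$$
\omega_r(y)=\frac{h}{J_r}\,\phi(\alpha_r^Tv_r)\,1\{\|v_r\|\leq M\}.
$$
If $\|v_r\|\leq M$, then $J_r=J(y)+o(1)$ and
$\alpha_r^Tv_r=\{u(y)-t_r\}/\{hJ(y)\}+o(1)$. The last ratios are distinct points
of a grid with spacing $h/J(y)$. Comparison with a Riemann sum for $\int\phi$
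gives $\sum_r\omega_r(y)\leq\kappa$ for all $y$, where $1\leq\kappa=1+o(1)$.

Write $v_r=(z_r,w_r)\in\R\times\R^{d-1}$ in an orthonormal basis whose first
vector is parallel to $\alpha_r$. Then
$$
g_M=\sum_r\omega_r\,\mu_r\,\theta_rK_\perp(w_r),\qquad
\mu_r=\frac{\phi(z_r)}{\phi(\|\alpha_r\|z_r)}\leq1 .
$$
The numbers $\omega_r\mu_r/\kappa$ add up to at most one. The function $\psi$ is
convex and non-negative, and $\psi(0)=0$. By Jensen's inequality,
$$
\psi(g_M)\leq\sum_r\frac{h}{J_r}\,\phi(z_r)\,
\psi\bigl(\kappa\theta_rK_\perp(w_r)\bigr)\,1\{\|v_r\|\leq M\}.
$$
Multiply by $p(y)$, which is $p_r+o(1)$ in the $r$th term, and integrate.
This proves (\ref{eq:mgf}).

4. {\em Conclusion.} We have $\log\EE e^{g(X)-\EE g(X)}\leq\int p\,\psi(g)$.
By Markov's inequality, (\ref{eq:mgf}) and (\ref{eq:dual}), the event
(\ref{eq:sum}) has probability at most
$$
\exp\bigl\{-nh^{d+1}N+nh^{d-1}(C\eta+o(1))\bigr\}
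=\exp\bigl\{-nh^{d-1}(|U|-C\eta-o(1))\bigr\}.
$$
Take $\eta$ so small that $|U|-C\eta>\beta$, and sum over the sequences.
\end{proof}

\subsection{Merging Two Cores}

\begin{theorem}\label{thm:merge}
Under (\ref{eq:h}), with $\bmg$ defined by (\ref{eq:b}),
$$
\lim_{n\to\infty}\frac{-\log\Rm}{nh^{d-1}}
=\lim_{n\to\infty}\frac{-\log\PP({\cal M})}{nh^{d-1}}=\bmg .
$$
\end{theorem}

\begin{proof}[Proof of the upper bound on $\PP({\cal M})$]
Let $0<\beta<\beta'<\bmg$. Fix $i$ and $\ell_0\in[\ell_*,\lambda_i]$.
The map $(\ell,y)\mapsto D_\ell(\core_i,y)$ is upper semicontinuous, and the set
$\{y:D_{\ell_0}(\core_i,y)\leq\beta'\}$ is compact. On this set we therefore have
$D_\ell(\core_i,y)<\bmg$ for all $\ell$ near $\ell_0$. So there is
$\eta(\ell_0)>0$ such that
$$
\overline{T_i(\ell)}\subset\{y:D_{\ell_0}(\core_i,y)\geq\beta'\}
\quad\text{if }\ell<\lambda_i\text{ and }|\ell-\ell_0|\leq\eta(\ell_0).
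$$
Shrink $\eta(\ell_0)$ so that Lemma \ref{lem:cross} holds with this tolerance at
level $\ell_0$, for $S=\core_i$. For each $i$, cover $[\ell_*,\lambda_i]$ by
finitely many intervals with centers $\ell_0$ and radii $\eta(\ell_0)/2$.
Apply Lemma \ref{lem:level} with $\eta$ smaller than all these radii. The path
that it provides lies in one of the sets $\Delta(\ell_0,\eta(\ell_0))$.
Hence $\PP({\cal M})\leq C\exp(-\beta nh^{d-1})$.
\end{proof}

For the lower bound we build the road. The flow is stable along the embankment
but very unstable along the cutting. We therefore start where the two meet and
follow the flow in both directions of time.

\begin{proof}[Proof of the lower bound on $\Rm$]
Fix $\epsilon>0$.

1. {\em The route.} In (\ref{eq:b}) we may restrict $\ell$ to regular values,
because a point of $T_i(\ell)$ stays in that set when $\ell$ increases slightly.
Take such a level, and a path from $\core_i$ to $T_i(\ell)$ of cost less than
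$\bmg+\epsilon$. Stop it when it reaches $\overline{T_i(\ell)}$, and let $z_0$ be
its last point in $\overline{H_i(\ell)}$. By Lemma \ref{lem:contour} we can move
the part before $z_0$ into $\overline{H_i(\ell)}$ at no extra cost.

Since $J_\ell$ is continuous, the following changes cost arbitrarily little. Push
the first part into $H_i(\ell)$ and start it in the interior of the core. Cross
the contour at $z_0$ at a right angle. Arrive at $\overline{T_i(\ell)}$ along a
flow line of $p$ that ends at a mode $m_j$; this is possible because the clusters
are dense, and necessarily $j\neq i$. Erase loops, round the corners, and continue
along that flow line.

We obtain a smooth embedded arc $\gamma$ with unit speed, defined on a
neighborhood of $[0,L]$, and numbers $0<s_0<s_1<L$. With $P=p\circ\gamma$, they
satisfy:
\begin{itemize}
\item $\gamma(0)$ is interior to $\core_i$, $P>\ell$ on $[0,s_0)$, and $P<\ell$ on $(s_0,s_1)$;
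\item $\gamma(s_0)=z_0$, and $\gamma'(s_0)$ is a negative multiple of $\nabla p(z_0)$;
\item $P(s_1)=\ell$, the arc follows the flow toward $m_j$ from just before $s_1$
onward, and $P(L)>\max\{\ell,\lambda_j\}$;
\item $\int_0^{s_1}J_\ell(\gamma(s))\,ds<\bmg+\epsilon$.
\end{itemize}

2. {\em The grade.} For small $\eta>0$, let $A_0$ be a smooth non-decreasing
function that equals $\ell$ before $s_1-\eta$, equals $P$ after $s_1+\eta$, and is
at least $P$ in between. The height of the road will be
$A(s)=A_0(s)+\eta(s-s_0)$. Let $\theta(s)$ be $(\Lambda')^{-1}(A(s)/P(s))$ times
a fixed smooth cutoff that equals one on $[0,L]$ and vanishes outside a slightly
larger interval. On $[0,L]$ the function $\theta$ has the sign of $s-s_0$, and
$|\theta(s)|\geq c|s-s_0|$. If the larger interval is close enough to $[0,L]$ and
$\eta$ is small, then
\begin{equation}\label{eq:cost}
\int P\{\theta\Lambda'(\theta)-\Lambda(\theta)\}\,ds<\bmg+2\epsilon .
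\end{equation}
We fix $\eta$ small enough for this and for step 6.

3. {\em The change of measure.} Near the arc use coordinates $x=\gamma(s)+E(s)u$,
$u\in\R^{d-1}$, where the columns of $E$ are a parallel orthonormal normal frame.
In these coordinates the gradient flow of a function $f$ is
$s'=(1+O(\|u\|))\,\partial_sf$, $u'=\nabla_uf$. Let
$$
Q(s,w)=P(s)\bigl(e^{\theta(s)K_\perp(w)}-1\bigr),\qquad
q=p+\chi(u)\,Q(s,u/h),
$$
where $\chi$ is a fixed smooth cutoff, equal to one near zero, that keeps the
perturbation inside the coordinate neighborhood. For small $h$ the ratio $q/p$ is
bounded above and below, and $\int q=1+O(h^{d-1})$. Substituting $u=hw$ and using
dominated convergence, we see that $I(q)/h^{d-1}$ tends to the left side of
(\ref{eq:cost}). Lemma \ref{lem:kde} gives events $G_n$ with
\begin{equation}\label{eq:G}
\log\PP(G_n)\geq-(\bmg+2\epsilon)\,nh^{d-1}
\end{equation}
for large $n$. From now on we work on $G_n$, with $X_1$ and $X_2$ arbitrary.
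Then $f=Z\hat p$ equals $p+F+o(1)$ in $C^2(\Omega)$, where $F=K_h*(q-p)$.

4. {\em The tube.} At distance more than $h\log(1/h)$ from
$\gamma({\rm supp}\,\theta)$, the function $F$ and its first two derivatives are
$o(1)$. Closer to the arc,
$$
F(\gamma(s)+hE(s)w)=\int K(v)\,(q-p)(\gamma(s)+hE(s)w+hv)\,dv .
$$
The part of the integral where $\|hv\|$ exceeds a small constant is negligible,
as are its derivatives. In the other part, by Taylor's theorem, the coordinates
$(s,u/h)$ of the argument are $(s,\,w+E(s)^Tv)+O(h(1+\|w\|+\|v\|)^2)$. The
remainder obeys the same bound after one differentiation in $s$ or $w$.
So the integral equals
$$
W(s,w)+O(h(1+\|w\|)^2),\qquad W(s,\cdot)=K_\perp*Q(s,\cdot),
$$
and this too may be differentiated once. With $w=u/h$, it follows that
\begin{align}
\partial_sf&=P'(s)+\partial_sW(s,w)+o(1) &&\text{if }\|w\|\leq\log(1/h),\label{eq:along}\\
\nabla_uf&=h^{-1}\nabla_wW(s,w)+O(1) &&\text{if }\|w\|\leq1.\label{eq:across}
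\end{align}

On $[0,L]$ we have $P+W(\cdot,0)=P\Lambda'(\theta)=A$, and $A'\geq\eta$.
By (\ref{eq:along}) there is $0<\rho<1$ such that $s'\geq c$ throughout the tube
$\{0\leq s\leq L,\ \|w\|\leq\rho\}$.

The function $Q/\theta$ extends smoothly to $\theta=0$. It is radial and strictly
decreasing in $\|w\|$. Therefore
$$
w^T\nabla_w(W/\theta)(s,w)=\int(w^Tv)\,K_\perp(v)\,(Q/\theta)(s,w+v)\,dv<0
\qquad(w\neq0),
$$
as one sees by reflecting $v$ in the hyperplane orthogonal to $w$. By compactness
the left side is at most $-c$ on the wall $\|w\|=\rho$. Combine this with
(\ref{eq:across}) and $|\theta|\geq c|s-s_0|$. There is a constant $M$ such that
the flow crosses the wall strictly inward where $s\geq s_0+Mh$, and strictly
outward where $s\leq s_0-Mh$.

5. {\em The junction.} Write $v=(v_1,w)$ in the frame at $z_0$. Since
$\theta(s_0)=0$ and $\nabla p(z_0)$ is tangent to the arc,
$$
h^{-1}\{q(z_0+hv)-\ell\}\to v_1\{P'(s_0)+\partial_sQ(s_0,w)\},
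$$
and the left side is bounded by $C\|v\|$. Convolve with $\nabla K$. We find that
$\nabla f(z_0+hv)$ converges locally uniformly to the gradient of
$v_1\{P'(s_0)+\partial_sW(s_0,w)\}$. On the axis $w=0$ this gradient is
$(A'(s_0),0)$. So a flow line that starts within $h^2$ of $z_0$ stays within
$o(h)$ of the arc, in both directions of time, until $|s-s_0|=Mh$.
By step 4 it then remains in the tube. It reaches $s=L$ going forward and $s=0$
going backward, each in time at most $C$.

6. {\em The summit.} Let $\ell'$ be the midpoint of $\max\{\ell,\lambda_j\}$ and
$P(L)$, and let $\Omega_j=\overline{H_j(\ell')}$. On the part of the arc near
$\Omega_j$ we have $P'\geq c$ and $|\theta|+|\theta'|\leq C\eta$, with constants
that do not depend on $\eta$. Hence $|f-p|\leq C\eta+o(1)$ on $\Omega_j$.
If $\eta$ is small, (\ref{eq:along}) shows that $f$ has no critical point in
$\Omega_j$ within $h\log(1/h)$ of $\gamma({\rm supp}\,\theta)$. On the rest of
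$\Omega_j$, which contains a fixed neighborhood of $m_j$, we have $f-p\to0$ in
$C^2$. So $f$ has exactly one critical point $\hat m$ in $\Omega_j$.

If $\eta$ is small, a flow line through a point of $\Omega_j$ with
$p\geq\{\ell'+P(L)\}/2$ is too high to reach $\partial\Omega_j$ later. It
therefore ends at $\hat m$. This applies to the flow lines of step 5 and to all
points of $H_j(P(L))\subset\core_j$.

7. {\em The two data points.} Fix $X_2\in H_j(P(L))$. We must put $X_1$ on one of
the flow lines of step 5, although these lines move with $X_1$. Let
$B=\{s=0,\ \|w\|\leq\rho\}$, a closed disk in the interior of $\core_i$.
For $x\in B$, set $X_1=x$ and let $\Phi(x)\in B$ be the point where the backward
flow from $z_0$ reaches $s=0$. The crossing is transversal, so $\Phi$ is
continuous. By Brouwer's theorem it has a fixed point $x^*$.
When $X_1=x^*$, the flow from $X_1$ passes through $z_0$ within time $C$.

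The field $\nabla f$ has Lipschitz constant $Ch^{-2}$ on $\Omega$. Moving $X_1$ by
$\delta$ changes the field by at most $C\delta/(nh^{d+2})\leq\delta$.
By Gronwall's inequality, the flow from $X_1$ still passes within $h^2$ of $z_0$
whenever $\|X_1-x^*\|\leq\exp(-C/h^2)$. In that case
$\dest(X_1)=\hat m=\dest(X_2)$. By Fubini's theorem,
$$
\Rm\geq\exp(-C/h^2)\,\PP(G_n).
$$
Since $h^{-2}=o(nh^{d-1})$, the result follows from (\ref{eq:G}) on letting
$\epsilon\to0$.
\end{proof}

{\bf Remark:}
The upper bound uses only that $\hat p$ does not decrease along the path of each
point. So it holds for every rule that climbs $\hat p$ along continuous paths.

\subsection{Small Margins}

The constant has a closed form as $a\to0$. Call $\partial H_j(\xi_j)$ the
{\em rim} of the $j$th core, and let $g_j$ be the largest value of $\|\nabla p\|$
on it.

\begin{corollary}\label{cor:margin}
Suppose that each rim $\partial H_j(\xi_j)$ meets $\overline{T_j(\xi_j)}$, that is,
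it touches another hill. Then, as $a\to0$,
$$
\bmg\sim\frac{(4\pi)^{(d-1)/2}\,a^3}{6\max_j\xi_jg_j}.
$$
\end{corollary}

\begin{proof}
Fix $j$ and drop it from $\xi$, $g$, $H$ and $T$. Let
$\kappa=1/\Lambda''(0)=(4\pi)^{(d-1)/2}$. When $p(x)$ and $\ell$ tend to $\xi$,
we have $J_\ell(x)\sim\kappa\{p(x)-\ell\}^2/(2\xi)$.

Take $\ell=\xi$ and descend from the core along the flow line through the steepest
point of the rim. This costs $(1+o(1))\kappa a^3/(6\xi g)$.
The sets $H(\xi)\setminus\overline{H(\xi+t)}$ are products of a sphere and an
interval, and their closures decrease to the rim as $t\to0$. So the rim is
connected. As in step 1 of Lemma \ref{lem:cross}, $D_\xi(\core_j,\cdot)$ is
constant on it. Thus $\overline{T(\xi)}$ is reached at no further cost.

For the converse, fix $0<\epsilon<1$. Any path to $T(\ell)$ descends inside
$H(\xi)$ from level $\xi+a$ to level $\xi+\epsilon a$, and
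$\|\nabla p\|\leq g+o(1)$ between these levels. If $\ell\leq\xi+\epsilon a$, this
costs at least $(1-\epsilon)^3(1+o(1))\kappa a^3/(6\xi g)$.

If $\ell>\xi+\epsilon a$, put $t=\epsilon a/2$. The path contains a piece in
$\{p\leq\xi+t\}$ that joins $\overline{H(\xi+t)}$ to $\overline{T(\xi+t)}$.
The segment between the ends of this piece meets $\partial\C_j$, so $p$ dips by at
least $t$ along it. Since $\nabla^2p$ is bounded, the piece has length at least
$c\sqrt t$. Its cost is at least $ct^{5/2}$, which is much larger than $a^3$.
\end{proof}

\subsection{Outside the Cores}

Fix $x\in\C_i$. Let ${\cal E}_x$ be the event that $\dest(x)$ lies in a core other
than $\core_i$.

\begin{theorem}\label{thm:outside}
Under (\ref{eq:h}), the following hold for large $n$, with constants that depend on $x$.
\begin{enumerate}
\item If $p(x)>\xi_i$, then $\PP({\cal E}_x)\leq\exp(-cnh^{d-1})$.
\item If $x$ is joined to the interior of another core by a smooth arc along which
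$p$ has positive derivative, then
$\exp(-Cnh^{d+1})\leq\PP({\cal E}_x)\leq\exp(-cnh^{d+1})$.
\end{enumerate}
\end{theorem}

\begin{proof}
1. Decrease the margin until $x\in\core_i$. Then ${\cal E}_x\subset{\cal M}$, and
Theorem \ref{thm:merge} applies.

2. {\em Lower bound.} Let $\gamma$ be the arc, with $\gamma(0)=x$. Use step 3 of
the proof of Theorem \ref{thm:merge} with $\theta$ equal to $\theta_0h$ times the
cutoff, where $\theta_0>0$ is a constant. Now $I(q)=O(h^{d+1})$.
Since $Q$ and its derivatives are $O(h)$, the remainders in step 4 gain a factor
$h$. Thus (\ref{eq:along}) and (\ref{eq:across}) become
$$
\partial_sf=P'+o(1),\qquad\nabla_uf=h^{-1}\nabla_wW+E^T\nabla p+o(1).
$$
On the wall $\|w\|=1$ we have $h^{-1}w^T\nabla_wW\leq-c\theta_0$, with $c$ free
of $\theta_0$. If $\theta_0$ is large, the flow from $x$ therefore stays in the
tube until it is inside the other core. As in step 6, it ends in that core.
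So $G_n\subset{\cal E}_x$, and Lemma \ref{lem:kde} gives the bound.

{\em Upper bound.} For $z\in\C_i$, let $\tau(z)$ be the time that the true flow
takes to reach $\core_i$. The sets $\{\tau\leq t\}$ are compact subsets of $\C_i$.
Outside the core, $\tau$ is smooth and $\nabla\tau^T\nabla p=-1$.
On ${\cal E}_x$ the estimated flow reaches each level $\tau=\tau(x)+1+rh$,
$1\leq r\leq1/h$, and $\nabla\tau^T\nabla\hat p\geq0$ when it first does so.
Round to an $h^{d+3}$-net of each level set. We get points $x_r$ at which
$\nabla\tau^T\nabla(\hat p-K_h*p)\geq1/2$.

For a fixed sequence $(x_r)$, let
$g(y)=\sum_r\nabla\tau(x_r)^T(\nabla K)((x_r-y)/h)$.
Since $\|x_r-x_{r'}\|\geq ch|r-r'|$, we have $|g|\leq C$ and
$\EE g(X)^2\leq Ch^{d-1}$. The inequalities at the $x_r$ imply
$n^{-1}\sum_lg(X_l)-\EE g(X)\geq ch^d$. By Bernstein's inequality this has
probability at most $\exp(-cnh^{d+1})$. There are only
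$\exp\{O(h^{-1}\log(1/h))\}=\exp\{o(nh^{d+1})\}$ sequences.
\end{proof}

{\bf Remark:}
The arc in part 2 exists if $p(x)$ is a regular value and the connected contour
through $x$ meets another cluster: walk along the contour while climbing slowly,
and then follow the flow. Consider a bimodal mixture of two Normals with common
covariance proportional to the identity. Every contour below the saddle is
connected and meets both clusters. So part 1 applies above the height of the
saddle and part 2 applies below it. The speed jumps exactly at the rim.

\subsection{Other Methods}

One could hope that some other method has merge risk $e^{-nb}$. An argument in
the style of \citet{Donoho} rules this out. For a general method, let $\Rm$ be the
expected fraction of sample pairs that lie in different cores of $p$ and are put
in the same cluster.

\begin{proposition}
Suppose that the pairwise clustering risk of a method tends to zero at every
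positive smooth Morse density with finitely many critical points. Then
$n^{-1}\log\Rm\to0$ at $p$.
\end{proposition}

\begin{proof}
Take Cartesian coordinates $(s,u)$ in which the segment $[0,L]\times\{0\}$ joins
the interiors of $\core_1$ and $\core_2$. Let $q$ be the density proportional to
$p+\chi(s)\{A(s)-p(s,0)\}\chi_\perp(u/\delta)$. Here $A>\sup p$ is smooth with $A'>0$,
$\chi$ is a cutoff equal to one on $[0,L]$, and $\chi_\perp$ is a smooth radial bump
on the unit ball, with $\chi_\perp(0)=1$ and negative radial derivative inside.
On a tube $\|u\|\leq\rho\delta$ around the segment, with $\rho$ and then $\delta$
small, we have $\partial_sq>0$, and $\nabla q$ points inward on the wall.
So the flow of $q$ carries an open subset of $\core_1$ into the interior of
$\core_2$. This survives a small compactly supported perturbation that makes $q$
a Morse density.

The clusters of $q$ are open and dense, so one of them meets the interiors of both
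cores. When sampling from $q$, the method therefore joins a fraction of pairs from
these two cores that is bounded away from zero, with probability tending to one.
The law of large numbers for the log likelihood ratio gives
$\liminf n^{-1}\log\Rm\geq-I(q)$. Since $d\geq2$, we can make $I(q)$ as small as we
like by taking $\delta$ and the perturbation small.
\end{proof}

\section{Conclusion}

The risk of mode clustering over the cores comes almost entirely from splits,
which are caused by a local error in curvature at a mode. A merge needs an error
along a whole curve, and its exponent is larger by a factor of order $h^{-5}$.
For example, with $h=n^{-1/(d+5)}$ the speeds are $n^{1/(d+5)}$ for splits,
$n^{4/(d+5)}$ for misdirecting a point outside the cores, and $n^{6/(d+5)}$ for
merges.

Several questions are left open. We have not found the constant in part 2 of
Theorem \ref{thm:outside}. The road in Theorem \ref{thm:merge} is only shown to
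drain a very thin part of a core, and merging a fixed fraction of two cores may
have a larger constant. Finally, our results are for fixed $d$ and the Gaussian
kernel, whose product form is used in Lemma \ref{lem:cross}.

\end{document}
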